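# Compositional Game Theory with Independent Mediators: An Approximability Dichotomy Using MIP\* = RE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite games whose players receive private signals from several independent mediators, as in the parallel composition of probabilistic open games. Fix the audiences of the mediators, none contained in another, and allow signal sets of any finite size. If any two audiences share at most one player, then optimal equilibrium welfare can be approximated, given an arbitrarily small slack in the incentive constraints. In every other case the same problem is as hard as the halting problem, at a fixed precision that depends only on the number of players. Thus two mediators and four players already admit no computable bound on the signals needed for approximately optimal play. We prove the corresponding dichotomy for one round of private cheap talk with independent types, where two senders and two receivers suffice for uncomputability. All these games are classical. The proof relates independent private signals to entangled strategies and applies MIP\* = RE.

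## 1 Introduction

Open games describe a strategic situation by assembling it from components [11]. Ghani, Kupke, Lambert and Nordvall Forsberg [12] added mixed strategies to this theory, and asked whether the non-independent distributions in their framework can express correlated equilibria. Their parallel composition permits any correlation inside a component and none between components. If one component acts as a mediator for all players, we recover Aumann's correlated equilibria [2]. By the revelation principle, its signals may be taken to be recommended actions. One finite diagram then describes all equilibria, and linear programming finds the best of them [13]. However, a system built from parts may have a mediator in each part, and composition makes these mediators independent. Can we still compute a finite diagram that captures the equilibria, at least approximately?

We answer this question for every arrangement of mediators (Theorem 15). Fix $n$ players and the audiences of the mediators, none contained in another, and consider finite games with rational payoffs in $[-1,1]$.

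- If any two audiences share at most one player, then every equilibrium outcome is close to the outcome of an $\varepsilon$-equilibrium with an explicitly bounded number of signals.
- Otherwise, put $\varepsilon=10^{-5}/n$. No algorithm distinguishes games having an exact equilibrium of welfare at least $6\varepsilon$ from games in which every $\varepsilon$-equilibrium has welfare at most $2\varepsilon$.

In the second statement the players, mediators and precision are fixed, while the action sets and payoffs are the input. A similar boundary governs one round of private cheap talk in the tradition of [7, 8], when the senders have independent types. Optimal welfare is approximable exactly when no two senders address the same two receivers (Theorem 17).

The reason for uncomputability is as follows. Suppose a mediator splits a secret between two players, so that neither learns anything about it. For each value of the secret, conditional expectation is a contraction from functions of one player's signal to functions of the other's. These contractions need not commute. Two independent mediators give a tensor product of such operators, and a player's action, as a function of both her signals, is a vector in the tensor product space. These are the ingredients of an entangled strategy. Ji, Natarajan, Vidick, Wright and Yuen [16] proved that the optimal value of such strategies cannot be approximated.

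Bayesian open games [4] already accommodate chance moves and private signals of specified types. Our question is how large these types must be. Without incentive constraints, independent sources have bounded cardinality, as shown by Rosset, Gisin and Wolfe [21]. Brice, Henzinger and Thejaswini [5] prove such bounds, and decidability, for a team that uses shared dice against an opponent who sees none of them. In our setting the players who see the signals may also profit from them.

Independent information designers are studied by Koessler, Laclau and Tomala [17]. Attar, Campioni, Mariotti and Pavan [1] identify canonical mechanisms for principals who make private disclosures, which is a different matter from computable finite bounds. Gensbittel, Pęski and Renault [10] show that information structures cannot be approximated by bounded ones uniformly over all zero-sum games, whereas our bound may depend on the game. Li [18] proves undecidability for exact conditional independence constraints. We know of no earlier uncomputability result at a fixed precision for mediated one-shot games or for one round of cheap talk.

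## 2 Compositional Game Theory with Mixed Strategies

We recall the part of [12] that we need. Write $\mathcal D Y$ for the finitely supported distributions on $Y$. A probabilistic open game consists of a strategy set, a play function, a coutility function and an equilibrium function. In all our games the state is trivial, strategies are moves, and the coutility returns the outcome unchanged. Such a game, with moves $Y$ and a convex set of outcomes $R$, is determined by its equilibrium function
$$E:(Y\to R)\to\mathcal P(\mathcal D Y).$$

**Definition 1** ([12]). The *parallel composition* $\mathcal G\otimes\mathcal G'$ has moves $Y\times Y'$ and outcomes $R\times R'$. Its equilibria for a utility function $k$ are the product distributions $\phi\times\phi'$ such that
$$\phi\in E_{\mathcal G}\big(y\mapsto \mathbb E_{y'\sim\phi'}\,\pi_1k(y,y')\big),\qquad \phi'\in E_{\mathcal G'}\big(y'\mapsto \mathbb E_{y\sim\phi}\,\pi_2k(y,y')\big).$$

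By induction, an equilibrium of a longer composite is a product distribution in which each factor is an equilibrium for its expected utility against the others. This does not depend on the bracketing. We use no other operation on open games.

**Example 2.** Let $Y$ be finite and nonempty. The *$\varepsilon$-maximiser* $\mathsf{Max}_\varepsilon(Y)$ has real outcomes and $E(k)=\{\phi:\mathbb E_\phi k\ge\max k-\varepsilon\}$. The *mediator* $\mathsf{Med}(Y)$ has a single outcome and accepts every distribution on $Y$. When $Y$ is a product, this includes the non-independent distributions.

## 3 Mediated Open Games

A *finite game* $G$ has players $N=\{1,\dots,n\}$, nonempty finite action sets $A_i$, and payoffs $u_i:A\to\mathbb R$, where $A=\prod_iA_i$. It is *normalised* if its payoffs are rational and lie in $[-1,1]$.

**Definition 3.** A *network* $\mathcal N$ is a family of nonempty subsets of $N$, called *audiences*, none of which contains another. It is *linear* if any two distinct audiences have at most one player in common.

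We identify a mediator with its audience. Excluding nested audiences loses nothing, since the larger mediator can do the work of the smaller one.

**Definition 4.** Choose a nonempty finite signal set $S_{e,i}$ for each $i\in e\in\mathcal N$. Put $S_e=\prod_{i\in e}S_{e,i}$ and $S^i=\prod_{e\ni i}S_{e,i}$. The *mediated open game* is
$$\bigotimes_{e\in\mathcal N}\mathsf{Med}(S_e)\ \otimes\ \bigotimes_{i\in N}\mathsf{Max}_\varepsilon(S^i\to A_i).$$
We evaluate it at the utility function that applies each player's *plan* $S^i\to A_i$ to her signals and pays according to $G$. Its equilibria are the *$\varepsilon$-equilibria* of $G$ on $\mathcal N$, called *exact* when $\varepsilon=0$. The *outcome* of an equilibrium is the induced distribution on $A$, and its *welfare* is $\sum_i\mathbb E u_i$.

Concretely, the mediators draw their signal tuples independently and the players draw their plans independently. No player can gain more than $\varepsilon$ in expectation by changing her plan.

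**Example 5.** For $\mathcal N=\emptyset$ the exact equilibria are the mixed Nash equilibria. For $\mathcal N=\{N\}$ their outcomes are the correlated equilibria, and $S_{N,i}=A_i$ suffices. Every network on at most three players is linear. The smallest non-linear network is $\{\{1,2,3\},\{1,2,4\}\}$. Here neither mediator can simply recommend an action to player 1, because her action may depend on the other mediator's signal.

Let $\mathrm{opt}_\varepsilon(G)$ be the supremum of welfare over all signal sets and all $\varepsilon$-equilibria. Let $\mathrm{opt}^B_\varepsilon(G)$ be the same supremum restricted to $|S_{e,i}|\le B$. Neither supremum is over an empty set, by Nash's theorem.

**Definition 6.** A network is *approximable* if some algorithm, given a normalised $G$ and a rational $\varepsilon>0$, returns a rational $v$ with
$$\mathrm{opt}_0(G)-\varepsilon\ \le\ v\ \le\ \mathrm{opt}_\varepsilon(G)+\varepsilon .$$
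It has an *effective revelation principle* if from the same input one can compute $B$ such that $\mathrm{opt}^B_\varepsilon(G)\ge\mathrm{opt}_0(G)-\varepsilon$.

For given signal sets, the equilibria are defined by finitely many polynomial inequalities. Tarski's decision procedure therefore computes $\mathrm{opt}^B_\varepsilon(G)$ to any precision. An effective revelation principle, applied at $\varepsilon/2$, thus implies approximability.

## 4 Independent Signals Simulate Entangled Strategies

We first compare independent signals with entangled strategies, leaving incentives aside.

### 4.1 Entangled games and forecasts

A *free game* has finite question sets $X,X'$, finite answer sets $O,O'$, and a winning set $V\subseteq X\times X'\times O\times O'$. An *entangled strategy* consists of finite-dimensional Hilbert spaces $H,H'$, a unit vector $\psi\in H\otimes H'$, and positive semidefinite operators $M^x_a$ on $H$ and $M'^{x'}_{a'}$ on $H'$. For each question, the operators sum over the answers to the identity. The strategy wins with probability
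$$\frac1{|X||X'|}\sum_{(x,x',a,a')\in V}\big\langle\psi,(M^x_a\otimes M'^{x'}_{a'})\psi\big\rangle .$$
Write $\mathrm{val}^*(V)$ for the supremum. By Naimark dilation, it is unchanged if the operators are required to be orthogonal projections.

**Fact 7.** From a Turing machine $M$ one can compute a free game $V_M$ such that $\mathrm{val}^*(V_M)=1$ if $M$ halts, and $\mathrm{val}^*(V_M)\le1/200$ otherwise.

*Proof.* Ji et al. [16] compute a game with a possibly non-uniform question distribution, whose entangled value is $1$ if $M$ halts and at most $1/2$ otherwise. Make the questions uniform, and accept all answers on question pairs that previously had probability zero. The value becomes $1$ or at most $1-1/(2|X||X'|)$, respectively.

Jain, Pereszlényi and Yao [15, Theorem I.2] show that the $k$-fold parallel repetition of a game with independent questions and entangled value $w$ has entangled value at most $(1-(1-w)^3)^{ck/\log(|O||O'|)}$, for an absolute constant $c>0$. Repetition preserves value $1$, so a computable choice of $k$ suffices. ∎

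Natarajan and Zhang [19] give a far more efficient reduction to free games, which we do not need.

Fix $V$. Define the sets of *challenges*
$$Q=X\times\{\pm1\}^{O},\qquad Q'=X'\times\{\pm1\}^{O'} .$$
Give $Q\times Q'$ the uniform measure. In the real space $L^2(Q\times Q')$, the functions
$$h_{xx'aa'}\big((y,\chi),(y',\chi')\big)=\sqrt{|X||X'|}\;\mathbf 1_{y=x}\,\mathbf 1_{y'=x'}\,\chi_a\chi'_{a'}$$
are orthonormal. Let $\Pi$ be the orthogonal projection onto the span of those indexed by $V$. A *forecast* is either a function $g:Q\times Q'\to\{\pm1\}$ or the zero function. For every forecast, $\|\Pi g\|^2$ is a computable rational number in $[0,1]$.

**Definition 8.** A *scheme* consists of:

- two independent, finitely supported random triples $(q,s_1,s_2)$ and $(q',t_1,t_2)$, with $q\in Q$ and $q'\in Q'$;
- a number $f\in\{0,\pm1\}$ determined by $I_1=(s_1,t_1)$;
- a forecast $g$ determined by $I_2=(s_2,t_2)$.

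Let $d_i$ be the total variation distance between the uniform distribution and the law of $(q,q')$ given $I_i$. The *score* of the scheme is $\mathbb E\|\Pi g\|^2$. Its *defect* is
$$\max\big\{\Pr[f\ne g(q,q')],\ \ \mathbb E[d_1\mathbf 1_{f\ne0}],\ \ \mathbb E[d_2\mathbf 1_{g\ne0}]\big\}.$$

The value $0$ means abstention. A small defect says that a player who does not abstain knows almost nothing about the challenges. It also says that player 2 can nevertheless predict player 1's number as a function of them.

### 4.2 From entangled strategies to signals

The next construction hides a challenge in the relation between two signals, much as in two-server private information retrieval [6]. Gaussian embedding and sign rounding are familiar from Grothendieck's inequality [20].

**Lemma 9.** Suppose $\mathrm{val}^*(V)=1$, and let $\eta>0$. There is a scheme without abstention such that $d_1=d_2=0$, $\Pr[f\ne g(q,q')]\le\eta$, and the score is at least $0.35$.

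*Proof.* Take a projective strategy on complex spaces $H,H'$ that wins with probability $p\ge0.999$. Regard $H,H'$ as real Euclidean spaces, and let $s,t$ be independent standard Gaussian vectors in them. For $\xi\in H\otimes H'$ put
$$J\xi=\tfrac1{\sqrt2}\,\mathrm{Re}\langle s\otimes t,\xi\rangle .$$
Expansion in orthonormal bases gives $\mathbb E(J\xi)^2=\|\xi\|^2$.

The variable $J\xi$ is a real bilinear form in $(s,t)$. For a unit vector $\xi$, singular value decomposition writes it as $\sum_kc_k\zeta_k\zeta_k'$, with independent standard normal variables and $\sum_kc_k^2=1$. Concavity of the square root gives
$$\mathbb E|J\xi|=\sqrt{2/\pi}\;\mathbb E\Big(\sum_kc_k^2\zeta_k^2\Big)^{1/2}\ \ge\ \sqrt{2/\pi}\,\sum_kc_k^2\,\mathbb E|\zeta_k|\ =\ 2/\pi. \tag{1}$$

For $z=(x,\chi)\in Q$ let $U_z=\sum_a\chi_aM^x_a$, and define $U'_{z'}$ likewise. These are self-adjoint unitaries. Consider the random function
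$$\Gamma(z,z')=J\big((U_z\otimes U'_{z'})\psi\big)=\sum_{a,a'}\chi_a\chi'_{a'}\,J\big((M^x_a\otimes M'^{x'}_{a'})\psi\big).$$
The second expression shows that $\mathbb E\|\Gamma\|^2=1$ and $\mathbb E\|\Gamma-\Pi\Gamma\|^2=1-p$. Put $g=\operatorname{sgn}\Gamma$, with $\operatorname{sgn}0=1$. By (1), $\mathbb E\langle g,\Gamma\rangle\ge2/\pi$. Two applications of Cauchy–Schwarz give
$$\big(\mathbb E\|\Pi g\|^2\big)^{1/2}\ \ge\ \mathbb E\langle\Pi g,\Gamma\rangle=\mathbb E\langle g,\Pi\Gamma\rangle\ \ge\ 2/\pi-\sqrt{1-p}\ >\ 0.6 .$$

Now draw $q,q'$ uniformly, independently of each other and of $s,t$. Set
$$(s_2,t_2)=(s,t),\qquad (s_1,t_1)=(U_qs,\,U'_{q'}t),\qquad f=\operatorname{sgn}\mathrm{Re}\langle s_1\otimes t_1,\psi\rangle .$$
The two triples are independent, and $f=g(q,q')$. Gaussian measure is invariant under unitaries, so each $I_i$ is independent of $(q,q')$.

Finally, replace each of the four vectors by its cell in a finite partition. This preserves all the independence statements exactly. The finite-valued measurable functions $f$ and $g$ agree, with arbitrarily high probability, with functions of the cells when the partitions are fine enough. Since the score was above $0.36$, the lemma follows. ∎

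### 4.3 From signals to entangled strategies

For the converse we build contractions from conditional expectations, discarding the probability mass at which a signal says too much about a challenge. We then read measurements off their Fourier coefficients, in the spirit of long code decoding [14]. No constant depends on the sizes of the sets involved.

**Lemma 10.** A scheme of defect at most $\rho$ has score at most $2\,\mathrm{val}^*(V)+24\rho$.

*Proof. Truncation.* For $i=1,2$ put
$$\lambda_i(z,s)=|Q|\Pr[q=z\mid s_i=s],\qquad m_i=\min\{1,\,1/\lambda_i(q,s_i)\}.$$
Then, for every $z$,
$$|Q|\,\mathbb E[\mathbf 1_{q=z}\,m_i\mid s_i]\le1,\qquad \mathbb E[1-m_i\mid I_i]=\sum_{y\in Q}\Big(\Pr[q=y\mid s_i]-\tfrac1{|Q|}\Big)_+\le d_i. \tag{2}$$
The second statement uses independence of the triples, and the fact that taking marginals does not increase total variation distance.

Define $m_i'$ in the same way from $(q',t_i)$, and put $m=m_1m_2m_1'm_2'$. We have $1-m\le\sum_i\big((1-m_i)+(1-m_i')\big)$. The events $f\ne0$ and $g\ne0$ are determined by $I_1$ and $I_2$ respectively, so (2) gives
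$$\mathbb E\big[(1-m)\mathbf 1_{f\ne0}\mathbf 1_{g\ne0}\big]\le4\rho. \tag{3}$$

*Contractions.* Let $H_i=L^2(s_i)$ and $H_i'=L^2(t_i)$ be the real spaces of functions of these variables. By independence, $L^2(I_i)=H_i\otimes H_i'$. For $z\in Q$ define $T_z:H_1\to H_2$ by
$$\langle T_zu,v\rangle=|Q|\,\mathbb E\big[\mathbf 1_{q=z}\,m_1m_2\,u(s_1)v(s_2)\big].$$
Cauchy–Schwarz, the inequality $m_i^2\le m_i$, and (2) give $|\langle T_zu,v\rangle|\le\|u\|\|v\|$. Hence $\|T_z\|\le1$. Define contractions $T'_{z'}:H_1'\to H_2'$ likewise, and put
$$F(z,z')=(T_z\otimes T'_{z'})f\ \in L^2(I_2).$$
Like $g$, the function $F$ is a random element of $L^2(Q\times Q')$ determined by $I_2$. We have
$$\mathbb E\|F\|^2\le\mathbb Ef^2,\qquad \mathbb E\|g\|^2=\mathbb E\,g(q,q')^2,\qquad \mathbb E\langle F,g\rangle=\mathbb E\big[m\,f\,g(q,q')\big].$$
For the last identity, note that
$$\langle(T_z\otimes T'_{z'})u,v\rangle=|Q||Q'|\,\mathbb E\big[\mathbf 1_{q=z}\mathbf 1_{q'=z'}\,m\,u(I_1)v(I_2)\big].$$
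This holds for elementary tensors $u,v$ by independence, and in general by bilinearity. Take $u=f$ and $v=g(z,z')$, and average over $(z,z')$.

Combining these relations with (3), we obtain
$$\mathbb E\|F-g\|^2\ \le\ \mathbb E\big(f-g(q,q')\big)^2+8\rho\ \le\ 12\rho. \tag{4}$$

*Measurements.* Put $L^x_a=\mathbb E_\chi[\chi_aT_{(x,\chi)}]$, with $\chi$ uniform, and $M^x_a=(L^x_a)^*L^x_a$. Bessel's inequality gives
$$\sum_a\|L^x_au\|^2\le\mathbb E_\chi\|T_{(x,\chi)}u\|^2\le\|u\|^2 .$$
Thus the $M^x_a$ are positive semidefinite and $\sum_aM^x_a\le\mathrm{id}$. Define $L'$ and $M'$ from $T'$ in the same way. The coefficient of $F$ at $h_{xx'aa'}$ is $(|X||X'|)^{-1/2}(L^x_a\otimes L'^{x'}_{a'})f$. Therefore
$$\mathbb E\|\Pi F\|^2=\frac1{|X||X'|}\sum_{(x,x',a,a')\in V}\big\langle f,(M^x_a\otimes M'^{x'}_{a'})f\big\rangle .$$
Complete each measurement by adding the missing positive operator to one answer, and normalise $f$ if it is nonzero. Neither step decreases the sum, and the result is an entangled strategy. Hence $\mathbb E\|\Pi F\|^2\le\mathrm{val}^*(V)$. The lemma follows from (4) and $\|\Pi g\|^2\le2\|\Pi F\|^2+2\|F-g\|^2$. ∎

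## 5 Optimal Equilibria Are Approximable Exactly on Linear Networks

### 5.1 Coarsening signals on a linear network

For the positive direction we use the weak regularity argument of Frieze and Kannan [9]. Regularity has also been used to shorten collaborative communication [3].

**Lemma 11.** Let $\mathcal N$ be linear, $G$ normalised and $\varepsilon>0$. Put $B=2^{\lceil(2n|A|/\varepsilon)^2\rceil}$. Every exact equilibrium outcome is within $\ell_1$-distance $\varepsilon/2$ of the outcome of an $\varepsilon$-equilibrium with signal sets of size at most $B$.

*Proof.* Put $\gamma=\varepsilon/(2n|A|)$, and delete signals of probability zero. Let $\sigma_i^a:S^i\to[0,1]$ be the probability that $i$ plays $a$ given her signals. Given a partition of each $S_{e,i}$, let $\bar\sigma_i^a$ be the conditional expectation of $\sigma^a_i$ given the cells of her signals. We claim that there are partitions with at most $B$ cells each such that
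$$\Big|\mathbb E\Big[(\sigma_i^a-\bar\sigma_i^a)\prod_{e\ni i}\varphi_e(s_{e,i})\Big]\Big|\le\gamma\quad\text{for all }a\text{ and all }\varphi_e:S_{e,i}\to[0,1]. \tag{5}$$

Start with trivial partitions. The expectation is affine in each $\varphi_e$, so any violation is witnessed by indicator functions. Split each partition by its indicator. By Cauchy–Schwarz and Pythagoras, the energy $\sum_a\mathbb E(\bar\sigma_i^a)^2$ increases by more than $\gamma^2$. The energy lies in $[0,1]$, so there are at most $\gamma^{-2}$ steps. This proves the claim.

Next, for arbitrary functions $w_j:S^j\to[0,1]$,
$$\Big|\mathbb E\Big[(\sigma_i^a-\bar\sigma_i^a)\prod_{j\ne i}w_j\Big]\Big|\le\gamma. \tag{6}$$
To see this, condition on the draws of all mediators that do not address $i$. By linearity of the network, each $w_j$ depends on at most one of the remaining mediators. These are independent. The conditional expectation of $\prod_jw_j$ given the signals of $i$ is therefore a product of the form occurring in (5).

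Now replace the strategies $\sigma_i$ by $\bar\sigma_i$, one at a time. By (6), the outcome moves by at most $n|A|\gamma=\varepsilon/2$ in $\ell_1$. The same bound holds when one player uses any fixed deviation throughout. Hence no deviation from $\bar\sigma$ gains more than $\varepsilon$. Let the mediators send only the cells, and realise $\bar\sigma_i$ as a random plan by drawing its actions independently for each tuple of cells. ∎

### 5.2 A game that enforces a scheme

Now let $\mathcal N$ be non-linear. After renumbering the players, there are audiences $e,e'$ with
$$1,2\in e\cap e',\qquad 3\in e\setminus e',\qquad 4\in e'\setminus e .$$
Fix a free game $V$ and put $C=300n$. We test what a player knows by offering her bets. We test where a challenge comes from by having the whole audience repeat it half of the time, a form of cut-and-choose.

**Definition 12.** Actions in the game $G_V$ are tuples with the following components.

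- Player 3 names a challenge $q\in Q$, and every $j\in e\setminus\{3\}$ makes a *report* $r_j\in Q\cup\{\bot\}$.
- Player 4 names $q'\in Q'$, and every $j\in e'\setminus\{4\}$ makes a report $r_j'\in Q'\cup\{\bot\}$.
- Player 1 names $f\in\{0,\pm1\}$, and player 2 names a forecast $g$.
- Each of players 1 to 4 either places a *bet*, or declines and wins $0$. A bet of player 1 or 2 is a set $Z\subseteq Q\times Q'$, and wins $\mathbf 1_Z(q,q')-|Z|/|Q\times Q'|$. The bet of player 3 wins $1$ if $r_1=\bot$ and $-1$ otherwise. The bet of player 4 is the same with $r_1'$.

Any other player has a single action. Each bettor receives her winnings. Player 1 pays those of player 2, and player 2 pays those of players 1, 3 and 4. Player 3 also receives the *reward* $\|\Pi g\|^2/C$. Finally, there are four *fines* of one unit each:

- (a) Player 4 is fined unless player 3 declines to bet and the reports $r_j$ are either all $q$ or all $\bot$.
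- (b) Player 3 is fined unless player 4 declines to bet and the reports $r_j'$ are either all $q'$ or all $\bot$.
- (c) Player 3 is fined if player 1 bets while $f\ne0$, or player 2 bets while $g\ne0$.
- (d) Player 1 is fined if $f\ne g(q,q')$.

There are no other payments, so payoffs are rational and lie in $[-4,4]$. The winnings cancel in the total, and welfare is the expected reward minus the expected number of fines. A player's action affects her own payoff only through her winnings and, for player 1, through fine (d).

**Lemma 13.** If $\mathrm{val}^*(V)=1$, then $G_V$ has an exact equilibrium of welfare at least $1/(12C)$.

*Proof.* Take a scheme from Lemma 9. Mediator $e$ draws $(q,s_1,s_2)$ and an independent fair coin. It sends only $q$ to player 3. To every other member of $e$ it sends $q$ on heads and $\bot$ on tails. It also sends $s_i$ to player $i$, for $i=1,2$. Mediator $e'$ does the same with $(q',t_1,t_2)$ and player 4. All other mediators are silent.

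Players name the challenges and reports that they receive. Players 3 and 4 decline to bet, which is optimal because they know nothing about the coins.

If either coin shows heads, players 1 and 2 abstain and choose optimal bets. If both show tails, they play $f$ and $g$ from the scheme and decline to bet. Declining is optimal because $d_1=d_2=0$. On this event, replace $f$ by a choice minimising the conditional probability of fine (d). This changes no other player's incentives, so we have an exact equilibrium.

Fines (a)–(c) never occur, and (d) has probability at most $\eta$. Welfare is at least $0.35/(4C)-\eta$, which exceeds $1/(12C)$ for small $\eta$. ∎

In an arbitrary equilibrium, players 3 and 4 may hear other mediators, and their challenges need not be independent. The reports rule this out, up to a small error.

**Lemma 14.** For every $\delta\ge0$, we have $\mathrm{opt}_\delta(G_V)\le2\,\mathrm{val}^*(V)/C+\delta$.

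*Proof.* Fix a $\delta$-equilibrium, and let $\beta$ be the probability that some fine is imposed. Let $\omega$ be the tuple of all independent draws, with one coordinate for each mediator and one for each player's plan. Say that a player *hears* her own plan and the mediators that address her. Let $I_i$ consist of the signals and the plan of player $i$.

*Bets.* For $i\le4$, let $v_i\in[0,1]$ be the largest expected winnings available to $i$ given $I_i$. She can deviate by choosing optimally whenever she would have declined to bet. Hence $\mathbb E[v_i\mathbf 1_{i\text{ declines}}]\le\delta$. Fines (a)–(c) now give
$$\mathbb E[v_1\mathbf 1_{f\ne0}],\quad \mathbb E[v_2\mathbf 1_{g\ne0}],\quad \mathbb Ev_3,\quad \mathbb Ev_4\ \ \le\ \beta+\delta. \tag{7}$$
For $i=1,2$, the value $v_i$ is exactly the total variation distance from uniform of the law of $(q,q')$ given $I_i$. Also $v_3=\max\{0,1-2p\}$, where $p=\Pr[r_1\ne\bot\mid I_3]$.

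*The source of a challenge.* For $j\in e\setminus\{3\}$, obtain $R_j\omega$ from $\omega$ by redrawing, independently, every coordinate that $j$ does not hear. Then $R_j\omega$ has the same law as $\omega$ and produces the same report $r_j$. Put
$$\theta_j=\Pr[q(R_j\omega)\ne q(\omega)\mid\omega].$$
This is a function of $I_3$. Indeed, $q$ is a function of $I_3$, and $R_j$ replaces a fixed set of the components of $I_3$ by fresh samples.

Suppose that $r_1(\omega)\ne\bot$ and that neither $\omega$ nor $R_j\omega$ incurs a fine. By (a),
$$q(\omega)=r_j(\omega)=r_j(R_j\omega)=q(R_j\omega).$$
It follows that $\mathbb E[\theta_jp]=\mathbb E[\theta_j\mathbf 1_{r_1\ne\bot}]\le2\beta$. Since $1\le2p+v_3$, inequality (7) gives
$$\mathbb E\theta_j\le5\beta+\delta .$$

Apply the operations $R_j$ in succession, for all $j\in e\setminus\{3\}$, with fresh randomness each time. Each preserves the law of the draws. The final challenge therefore differs from $q$ with probability at most $n(5\beta+\delta)$.

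The coordinate $\omega_e$ is never redrawn. Every other coordinate heard by player 3 is redrawn at least once, because no other audience contains $e$. So the final challenge depends only on $\omega_e$ and the fresh randomness. Fixing a suitable value of the latter gives a function $\hat q$ of $\omega_e$ alone with $\Pr[q\ne\hat q]\le n(5\beta+\delta)$. The same argument gives a function $\hat q'$ of $\omega_{e'}$. Thus
$$\kappa:=\Pr[(q,q')\ne(\hat q,\hat q')]\le2n(5\beta+\delta).$$

*The scheme.* For $i=1,2$, let $s_i$ be the signal of $i$ from $e$, and let $t_i$ be the rest of $I_i$. The triples $(\hat q,s_1,s_2)$ and $(\hat q',t_1,t_2)$ are independent, so with $f$ and $g$ they form a scheme. For this scheme,
$$d_i\le v_i+\Pr[(q,q')\ne(\hat q,\hat q')\mid I_i].$$
By (7) and fine (d), its defect is at most $\beta+\delta+\kappa\le11n(\beta+\delta)$. Lemma 10 bounds the welfare by
$$\frac{2\,\mathrm{val}^*(V)+264n(\beta+\delta)}{C}-\beta\ \le\ \frac{2\,\mathrm{val}^*(V)}C+\delta. \qquad ∎$$

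### 5.3 The dichotomy

**Theorem 15.** For a network $\mathcal N$ on $n$ players, the following are equivalent:

1. $\mathcal N$ is linear.
2. $\mathcal N$ has an effective revelation principle.
3. $\mathcal N$ is approximable.

Moreover, suppose $\mathcal N$ is not linear, and put $\varepsilon=10^{-5}/n$. From a Turing machine $M$ one can compute a normalised game $G_M$ such that:

- if $M$ halts, then $G_M$ has an exact equilibrium of welfare at least $6\varepsilon$;
- if $M$ does not halt, then every $\varepsilon$-equilibrium of $G_M$ has welfare at most $2\varepsilon$.

*Proof.* Lemma 11, applied with the required precision divided by $n$, shows that (1) implies (2). We saw in Section 3 that (2) implies (3).

Suppose $\mathcal N$ is not linear. Let $G_M$ be $G_{V_M}$ with its payoffs divided by $4$. If $M$ halts, Fact 7 and Lemma 13 give an exact equilibrium of welfare at least
$$\frac1{48C}=\frac1{14400\,n}>6\varepsilon .$$
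Otherwise, Fact 7 and Lemma 14 with $\delta=4\varepsilon$ give
$$\mathrm{opt}_\varepsilon(G_M)\le\frac1{400C}+\varepsilon<2\varepsilon .$$
An approximation algorithm would return at least $5\varepsilon$ in the first case and at most $3\varepsilon$ in the second. It would decide halting, so (3) fails. ∎

The proof refutes both (2) and (3) at the single precision $10^{-5}/n$. Conversely, a halting oracle suffices for approximation, since $\mathrm{opt}_\varepsilon=\sup_B\mathrm{opt}^B_\varepsilon$.

The gap does not rely on exact ties between payoffs. If every payoff of $G_M$ is perturbed by at most $\varepsilon/n$, then welfare changes by at most $\varepsilon$. Gains from deviating change by at most $\varepsilon/2$, because $n\ge4$. So $\mathrm{opt}_{\varepsilon/2}$ of the perturbed game is still at least $5\varepsilon$ in one case and at most $3\varepsilon$ in the other.

The theorem also limits every effective calculus for these equilibria, whether diagrammatic or not.

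**Corollary 16.** Let $\mathcal N$ be non-linear and $\varepsilon=10^{-5}/n$. No recursively enumerable set of true assertions "$\mathrm{opt}_0(G)\le c$", with $G$ normalised and $c$ rational, contains all those for which $\mathrm{opt}_\varepsilon(G)\le c-\varepsilon$.

*Proof.* Its assertions about the games $G_M$ with $c=3\varepsilon$ would enumerate the machines that do not halt. ∎

## 6 Relating Mediators and Cheap Talk

We now replace the mediators by strategic senders. Fix finitely many senders and a separate finite set of receivers. Each sender $e$ has an audience $N_e$ of receivers, and audiences may now be nested or equal.

In a *cheap talk game*, the senders observe independent types, drawn from finite sets $\Theta_e$ with rational priors. They simultaneously send one private message to each member of their audiences, and the receivers then act simultaneously. All payoffs are rational, lie in $[-1,1]$, and depend only on types and actions.

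In Definition 4, this amounts to replacing $\mathsf{Med}(S_e)$ by $\mathsf{Max}_\varepsilon(\Theta_e\to S_e)$ and averaging utility over the types. Welfare is the total payoff of all participants. We define $\mathrm{opt}_\varepsilon$ over all finite message sets, and use Definition 6 as before.

**Theorem 17.** If no two senders have two receivers in common, then cheap talk with independent types has an effective revelation principle and is approximable. Otherwise it has neither property, and there are computable cheap talk games $G_M$ with the gap of Theorem 15 for $\varepsilon=1/2000$. In particular, this holds for two senders who both address two receivers.

*Proof. Hardness.* Let two senders both address receivers 1 and 2, and give them uniform types $q\in Q$ and $q'\in Q'$. Every other sender has one type, and every other receiver has one action. Only receivers 1 and 2 have nonzero payoffs.

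These two receivers name $f$ and $g$ and may bet on $(q,q')$, as in Definition 12. Each pays the other's winnings, and each is fined one unit if the other bets. Receiver 1 also gets $\|\Pi g\|^2/25$, and is fined one unit if $f\ne g(q,q')$. Payoffs lie in $[-4,4]$.

If $\mathrm{val}^*(V)=1$, let the senders draw messages as in Lemma 9, conditionally on their types. Nobody bets, receiver 2 plays $g$, and receiver 1 chooses $f$ optimally. This is an exact equilibrium of welfare at least $0.35/25-\eta$.

Conversely, take a $\delta$-equilibrium in which some fine occurs with probability $\beta$. Let $s_i$ be the first sender's message to $i$, and let $t_i$ consist of her other messages and her plan. The betting argument of Lemma 14 shows that the resulting scheme has defect at most $\beta+\delta$. By Lemma 10, welfare is at most
$$\frac{2\,\mathrm{val}^*(V)+24(\beta+\delta)}{25}-\beta\ \le\ \frac{2\,\mathrm{val}^*(V)}{25}+\delta .$$
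Take $V=V_M$ and $\delta=4\varepsilon$, and divide the payoffs by $4$. The two bounds become $7\varepsilon-\eta/4\ge6\varepsilon$, for small $\eta$, and $10^{-4}+\varepsilon<2\varepsilon$.

*Approximability.* Start from an exact equilibrium, and delete messages of probability zero. We strengthen the partitions of Lemma 11, in the manner of Szemerédi's regularity lemma [22], so that they also control deviations by senders. Fix a small $\gamma>0$. Below, the constants in $O(\gamma)$ are computable from the game.

Call a cell $c$ of $S_{e,i}$ *regular* if (5) holds conditionally on $s_{e,i}\in c$. Suppose the irregular cells of some $S_{e,i}$ have total probability above $\gamma$. Choose indicator witnesses for each of them, and refine the partitions of $i$ by all these witnesses. On the event $s_{e,i}\in c$, for irregular $c$, the energy increases by more than $\gamma^2\Pr[c]$. It does not decrease on any other such event, so the total increase exceeds $\gamma^3$.

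A step turns partitions with at most $m$ cells into partitions with at most $m2^m$ cells. The process therefore ends with a computably bounded number of cells. At that point the irregular cells of each message set have probability at most $\gamma$, and (5) holds unconditionally with $2\gamma$.

The proof of (6) still applies if the integrand also contains the indicator of a type profile, since this indicator factors over the senders. Passing to cells and to $\bar\sigma$ thus changes the joint law of types and actions by $O(\gamma)$. This holds in equilibrium, and also after any deviation by a receiver.

Now suppose that a type of sender $e$ deviates to a tuple $(c_i)_{i\in N_e}$ of regular cells. Compare this with the deviation in the original game that draws each message independently from its conditional law on $c_i$. Apply the proof of (6) again, using the conditional form of (5) for receivers in $N_e$ and the unconditional form for the others. The payoffs of the two deviations differ by $O(\gamma)$. Averaging over types, no sender gains more than $O(\gamma)$ by using regular cells.

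Finally, remove the irregular cells from the message sets, and let senders use a fixed regular cell in their place. This changes play with probability $O(\gamma)$, including after any remaining deviation. We obtain an $O(\gamma)$-equilibrium with computably bounded message sets, whose welfare is within $O(\gamma)$ of the original. This is an effective revelation principle, and approximability follows as in Section 3. ∎

The senders in the hard instances are indifferent, and the upper bound on welfare never uses their incentives. The same gap therefore holds for two information designers who commit to independent private signals, each about her own component of the state, in order to maximise the welfare of two receivers.

## 7 Conclusions and Future Work

Probabilistic open games express correlated equilibria through a mediator component, and parallel composition extends this to networks of independent mediators. We have shown that the signal sets needed for approximately optimal welfare can be computed exactly when the network is linear. On every other network, independence and private information reproduce enough of quantum entanglement to encode the halting problem at a fixed precision. One round of private cheap talk with independent types obeys the corresponding dichotomy.

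Our lower bounds concern the best equilibrium, since some equilibrium can always be found by ignoring the signals. They also use action sets that grow with the machine. It remains open whether approximation is uncomputable when the action sets are fixed and the precision varies. We also do not know whether the exponential bound of Lemma 11, or the tower-type bound in the proof of Theorem 17, is necessary.
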